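# Minimax Regret for Dark Pool Allocation with Indivisible Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial dark pool problem. In each of $T$ rounds a decision-maker divides at most $V$ indivisible units among $K$ venues, and observes only how many units each venue accepts. Agarwal, Bartlett and Dama (2010) gave an efficient algorithm with regret $\tilde O((KVT)^{2/3})$ and a lower bound of order $V\sqrt{T\log K}+\sqrt{KVT}$. We show that, when the volume to be allocated takes at most $M$ values, the minimax regret against an adaptive adversary is
$$\Theta\Big(V\sqrt{T\log K}+\sqrt{KVT\log (2M)}\Big)$$
for all $T\ge 4KV$. The upper bound is attained in polynomial time. It treats a randomly rounded order as a filtered sweep of a venue, and corrects for the filtering with a pooled estimator. The factor $\log(2M)$ is shown to be necessary through a new construction based on overlapping elimination tournaments.

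## 1 Introduction

A limited stock must often be divided among outlets whose demand cannot be seen. A broker splits a block of shares among dark pools, which are trading venues that do not display their liquidity. A distributor splits perishable goods among shops. In each case the feedback is censored. If an outlet returns some units then its demand is revealed, but if it accepts them all we learn only a lower bound.

Censoring is harmless when the stock is divisible. The reward is concave in the allocation, and knowing which outlets accepted everything gives a supergradient. Indivisibility changes this. Suppose a gradient method proposes to send $10.01$ units to a venue. Random rounding sends an eleventh unit with probability $0.01$, and so preserves the expected reward. However, the gradient depends on the fate of that eleventh unit, so it is seen once in a hundred rounds. Its importance-weighted estimate is very noisy, and the noise disturbs the placement of the other ten units.

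Agarwal et al. (2010) met this obstacle when they introduced the adversarial dark pool problem. For divisible stock they found the optimal regret, which is of order $V\sqrt{T\log K}$. For indivisible stock their efficient algorithm has regret $\tilde O((KVT)^{2/3})$, while their lower bound is of order $V\sqrt{T\log K}+\sqrt{KVT}$. To our knowledge the optimal rate, and whether it can be attained efficiently, have remained open.

We settle both questions with an estimator resembling that used in the filtered Poisson process bandit of Grant and Szechtman (2020). There, a searcher sweeps an initial segment of a line and detects each event with a known probability. The filtering is undone by dividing a *total* count by a *total* exposure, rather than by reweighting each observation separately.

An order is also a sweep of an initial segment, namely the first few places in a venue's queue, and rounding acts as a filter on the last of them. Grant and Szechtman pool exposure over the rounds which cover a location. We pool it over all places in the queue which a returned unit shows to be empty. The resulting estimate has a bias of harmless sign, and its contribution to the variance is bounded however small the rounding probability is.

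### 1.1 Related Literature

The dark pool problem was introduced by Ganchev et al. (2010), who assume that liquidities are independent across rounds and identically distributed. Laruelle et al. (2011) and Bernasconi et al. (2022) also study stochastic models. Recently, Montanari et al. (2026) obtained $\tilde O(\sqrt T)$ regret for a different stochastic allocation problem with censoring. These guarantees do not cover adversarial liquidity.

The difficulty caused by rounding is familiar in inventory control, where Huh and Rusmevichientong (2009) remove it by assuming that a lost-sales indicator is observed. Lugosi et al. (2024) obtain $\tilde O(\sqrt T)$ regret for the adversarial newsvendor without this assumption. Cesa-Bianchi et al. (2017) exploit similar one-sided feedback in auctions.

For constant volume, our problem can be treated as a combinatorial semi-bandit with $KV$ arms, of which $V$ are played. The results of Audibert et al. (2014) then give regret $O(V\sqrt{KT})$. This exceeds the optimal rate by a factor of order $\sqrt{\min\{V,K/\log K\}}$.

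Our analysis uses several established tools:

- the representation of assignments by their marginals (Helmbold and Warmuth, 2009);
- sums of regularisers (Bubeck et al., 2018);
- a Tsallis entropy with exponent close to one (Kale, 2014; Eldowa et al., 2023);
- implicit exploration, for high probability bounds (Neu, 2015).

### 1.2 Key Contributions and Structure

We give a polynomial-time algorithm and a lower bound which match up to a universal constant. They show that indivisibility does not change the order of the regret when $V\ge K$. They also show that the lower bound of Agarwal et al. is tight for constant volume, but falls short by a factor of up to $\sqrt{\log V}$ when volumes vary and the adversary is adaptive.

Section 2 defines the problem and Section 3 the algorithm. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 discusses what remains open.

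## 2 Model

There are $K\ge2$ venues and a known set $\mathcal W\subseteq[V]=\{1,\dots,V\}$ of at most $M\le V$ possible volumes. Unrestricted volumes correspond to $M=V$.

In round $t\in[T]$ an adversary chooses a volume $V_t\in\mathcal W$ and integer liquidities $s_{t1},\dots,s_{tK}\ge0$. These may be random and may depend on all earlier rounds. The decision-maker sees $V_t$ and chooses integers $a_{ti}\ge0$ with $\sum_i a_{ti}=V_t$. The fills $\min\{a_{ti},s_{ti}\}$ are then observed, and their sum is the reward.

Following Agarwal et al. (2010), we compete with fixed *routing lists*. A list $\pi\in[K]^V$ sends the $v$th unit to venue $\pi_v$, so in round $t$ it allocates $u_{ti}=|\{v\le V_t:\pi_v=i\}|$ units to venue $i$. Since the list and the decision-maker allocate the same total, the difference in their rewards is the difference in their unfilled units,
$$R_T(\pi)=\sum_{t=1}^T\sum_{i=1}^K\big[(a_{ti}-s_{ti})_+-(u_{ti}-s_{ti})_+\big].$$
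The regret is
$$Reg(T)=\max_{\pi\in[K]^V}\mathbb E\,R_T(\pi).$$
We also bound $\max_\pi R_T(\pi)$ with high probability.

When liquidities are i.i.d. across rounds, a single greedy list is optimal for every volume (Ganchev et al., 2010). The benchmark is then the best policy that knows the distribution. All logarithms are natural unless a base is shown.

## 3 Algorithm

Our algorithm, PE-FTRL, maintains a fractional routing list, rounds it to obtain an order, and updates it using a pooled estimate of the unfilled volume.

Our upper bounds increase with $V$ and $M$, so we may assume $\mathcal W=\{w_1<\dots<w_M\}$ with $w_M=V$. Put $w_0=0$. *Block* $b$ consists of the $n_b=w_b-w_{b-1}$ units numbered $w_{b-1}+1,\dots,w_b$. Define $b_t$ by $V_t=w_{b_t}$.

*Cell* $(i,j)\in[K]\times[V]$ is the $j$th place in the queue of venue $i$. A *plan* is a fractional assignment of blocks to cells, that is, an element of
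$$\mathcal X=\Big\{x\in\mathbb R_+^{K\times V\times M}:\ \sum_{i,j}x_{ijb}=n_b\ \ \forall b,\quad \sum_b x_{ijb}\le1\ \ \forall i,j\Big\}.$$
For a plan $x$ define
$$p_{ib}(x)=\sum_j x_{ijb},\qquad \gamma_{tij}(x)=\sum_{b\le b_t}x_{ijb},\qquad y_{ti}(x)=\sum_j\gamma_{tij}(x).$$
We call $\gamma_{tij}(x)\in[0,1]$ the *exposure* of the cell. Note that $\sum_i y_{ti}(x)=V_t$.

A list $\pi$ gives a plan $x^\pi$ with entries in $\{0,1\}$. Here $x^\pi_{ijb}=1$ exactly when the $j$th unit that $\pi$ sends to venue $i$ lies in block $b$. This plan has $V$ non-zero entries, and $\gamma_{tij}(x^\pi)=\mathbb 1(j\le u_{ti})$.

Let $\rho=1/(2+\log M)$ and define
$$\psi_1(z)=\psi_2(z)=z\log z,\qquad \psi_3(z)=-\Big(\frac VK\Big)^{\rho}\frac{z^{1-\rho}}{\rho(1-\rho)}.$$
The regulariser is
$$\Psi(x)=\frac1{\eta_1}\sum_{i,b}\psi_1(p_{ib}(x))+\frac1{\eta_2}\sum_{i,j,b}\psi_2(x_{ijb})+\frac1{\eta_3}\sum_{i,b}\psi_3(p_{ib}(x)).$$
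The learning rates are $\eta_r=\sqrt{2\Delta_r/(S_rT)}$, with the following constants.

| $r$ | $\Delta_r$ | $S_r$ |
|---|---|---|
| 1 | $V\log K$ | $V$ |
| 2 | $V\log(KM)$ | $\min\{K,V\}$ |
| 3 | $2eV/\rho$ | $K$ |

**Algorithm 1: PE-FTRL (Pooled Exposure, Follow the Regularised Leader).** The input is a parameter $\beta\ge0$. For $t=1,\dots,T$:

1. *Planning Rule.* Compute $x_t=\arg\min_{x\in\mathcal X}\{\Psi(x)+\sum_{\tau<t}f_\tau(x)\}$. Observe $V_t$, and set
$$y_{ti}=y_{ti}(x_t),\qquad h_{ti}=\lfloor y_{ti}\rfloor,\qquad \phi_{ti}=y_{ti}-h_{ti}.$$
2. *Rounding Rule.* Draw $U_t$ uniformly from $[0,1)$ and allocate
$$a_{ti}=\Big\lfloor U_t+\sum_{k\le i}y_{tk}\Big\rfloor-\Big\lfloor U_t+\sum_{k<i}y_{tk}\Big\rfloor .$$
3. *Unfiltering Rule.* Write $B_{ti}=a_{ti}-h_{ti}$, $D_{ti}=\mathbb 1(s_{ti}<h_{ti})$ and $I_{ti}=\mathbb 1(s_{ti}=h_{ti})$. With the convention $0/0=0$, set
$$Q_{ti}(x)=\sum_{j>h_{ti}}\gamma_{tij}(x),\qquad Z_{ti}=\frac{B_{ti}I_{ti}}{Q_{ti}(x_t)+\beta},\tag{1}$$
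$$f_t(x)=\sum_i\Big[D_{ti}\big(y_{ti}(x)-s_{ti}\big)+Z_{ti}\,Q_{ti}(x)\Big].\tag{2}$$

The Rounding Rule is systematic sampling (Madow, 1949). It allocates exactly $V_t$ units, and $B_{ti}$ is Bernoulli with mean $\phi_{ti}$.

The affine function $f_t$ can be computed from the fills. We have $D_{ti}=1$ exactly when the fill is below $h_{ti}$, and the fill then equals $s_{ti}$. We have $B_{ti}I_{ti}=1$ exactly when $h_{ti}+1$ units are sent and $h_{ti}$ are filled.

In the latter case every cell beyond $h_{ti}$ is known to be empty. Equation (1) divides the one returned unit by the total exposure of all those cells. Write $Q_{ti}=Q_{ti}(x_t)$. Each of the first $h_{ti}$ cells has exposure at most one, so
$$Q_{ti}\ge\phi_{ti}\qquad\text{and}\qquad Z_{ti}Q_{ti}\le1.\tag{3}$$
The first inequality will control the bias of the estimator, and the second its variance.

## 4 Upper Bound on Regret

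Throughout this section let
$$G=3V\sqrt{T\log K}+5\sqrt{KVT(2+\log M)}.$$

**Theorem 1.** *Against any adversary, PE-FTRL has the following guarantees.*

*(a) If $\beta=0$, then $Reg(T)\le G$.*

*(b) Let $\delta\in(0,1)$, $L=\log(3KVM/\delta)$ and $\beta=\sqrt{VL/(KT)}$. Then, with probability at least $1-\delta$,*
$$\max_\pi R_T(\pi)\le\tfrac32G+5\sqrt{KVTL}.$$

*Proof.* We first show that $Z_{ti}$ does not systematically overestimate $I_{ti}$ (Lemma 1). We then reduce the regret to regret on the functions $f_t$ (Lemma 2), and bound the latter (Lemma 3).

Let $\mathcal F_t$ be generated by everything determined before $U_t$ is drawn, including $V_t$ and the liquidities of round $t$.

**Lemma 1.** *Let $c_{ti}\ge0$ be $\mathcal F_t$-measurable, with $\sum_i c_{ti}\le S$ for a constant $S>0$. Put $X=\sum_{t,i}c_{ti}(Z_{ti}-I_{ti})$. Then $\mathbb EX\le0$. If $\beta>0$, then also $\mathbb P(X>SL/\beta)\le e^{-L}$.*

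*Proof.* By (3),
$$\mathbb E[Z_{ti}\mid\mathcal F_t]=\frac{I_{ti}\phi_{ti}}{Q_{ti}+\beta}\le I_{ti},$$
which gives the first claim.

For the second, we show that $\mathbb E[e^{\beta(Z_{ti}-I_{ti})}\mid\mathcal F_t]\le1$. This is immediate if $I_{ti}=0$ or $\phi_{ti}=0$. Otherwise $Q_{ti}>0$ and $\beta/(Q_{ti}+\beta)\le\log(1+\beta/Q_{ti})$, so
$$\mathbb E[e^{\beta Z_{ti}}\mid\mathcal F_t]\le1+\beta\phi_{ti}/Q_{ti}\le e^\beta.$$
The weights $c_{ti}/S$ sum to at most one, so convexity gives
$$\mathbb E\Big[\exp\Big(\frac\beta S\sum_i c_{ti}(Z_{ti}-I_{ti})\Big)\,\Big|\,\mathcal F_t\Big]\le1.$$
This step needs no independence between venues. Hence $\mathbb Ee^{\beta X/S}\le1$, and Markov's inequality completes the proof. ∎

The next result holds on every sample path.

**Lemma 2.** *For every list $\pi$,*
$$R_T(\pi)\le\sum_t\big[f_t(x_t)-f_t(x^\pi)\big]+\sum_{t,i}(Z_{ti}-I_{ti})Q_{ti}(x^\pi)+\beta\sum_{t,i}Z_{ti}+\sum_{t,i}D_{ti}(B_{ti}-\phi_{ti}).\tag{4}$$

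*Proof.* Fix $t$ and $i$ and drop the subscripts. Since $a=h+B$ and $s$ is an integer,
$$(a-s)_+=D(a-s)+BI=D(y-s)+ZQ+\beta Z+D(B-\phi).$$
For the list we have $y(x^\pi)=u$ and $Q(x^\pi)=(u-h)_+$. At most one of $D$ and $I$ is non-zero, so
$$(u-s)_+\ge D(u-s)+I(u-h)_+=D\big(y(x^\pi)-s\big)+ZQ(x^\pi)-(Z-I)Q(x^\pi).$$
Subtracting, and summing over $t$ and $i$, gives (4). ∎

To bound the first sum in (4), define
$$c^{(2)}_{ti}=\mathbb 1(h_{ti}\ge1),\qquad c^{(3)}_{ti}=(Ky_{ti}/V)^\rho.$$
Since $\sum_iy_{ti}\le V$, we have $\sum_ic^{(2)}_{ti}\le S_2$ and, by Jensen's inequality, $\sum_ic^{(3)}_{ti}\le S_3$.

**Lemma 3.** *For every $x\in\mathcal X$,*
$$\sum_t\big[f_t(x_t)-f_t(x)\big]\le\sum_{r=1}^3\frac{\Delta_r}{\eta_r}+\frac{\eta_1S_1T}2+\sum_{r=2}^3\frac{\eta_r}2\sum_{t,i}c^{(r)}_{ti}Z_{ti}.$$

*Proof.* The plan $\bar x$ with $\bar x_{ijb}=n_b/(KV)$ is strictly positive, and $\psi_2'(0+)=-\infty$. As all the terms being minimised are convex, each $x_t$ is therefore strictly positive.

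Let $F_t=\Psi+\sum_{\tau<t}f_\tau$, and let $\mathcal B_\Psi$ be the Bregman divergence of $\Psi$. Optimality of $x_t$ gives $F_t(x_{t+1})\ge F_t(x_t)+\mathcal B_\Psi(x_{t+1},x_t)$. Summing over $t$ and using $F_{T+1}(x_{T+1})\le F_{T+1}(x)$, we obtain
$$\sum_t\big[f_t(x_t)-f_t(x)\big]\le\Psi(x)-\Psi(x_1)+\sum_t\big[f_t(x_t)-f_t(x_{t+1})-\mathcal B_\Psi(x_{t+1},x_t)\big].\tag{5}$$

We first check that the $r$th sum in the definition of $\Psi$ varies by at most $\Delta_r$ over $\mathcal X$.

- For $r=1$, block $b$ contributes between $n_b\log(n_b/K)$ and $n_b\log n_b$.
- For $r=2$, there are $KVM$ coordinates in $[0,1]$ with total $V$. The sum therefore lies in $[-V\log(KM),0]$.
- For $r=3$, we use $0\le\sum_{i,b}p_{ib}^{1-\rho}\le(KM)^\rho V^{1-\rho}$, together with $M^\rho\le e$ and $\rho\le1/2$.

Thus $\Psi(x)-\Psi(x_1)\le\sum_r\Delta_r/\eta_r$.

Next, each $\psi_r''$ is positive and decreasing. For $g\ge0$ and $z,z'>0$ this implies
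$$g(z-z')-\frac{\mathcal B_{\psi_r}(z',z)}{\eta_r}\le\frac{\eta_rg^2}{2\psi_r''(z)}.\tag{6}$$
Indeed, the left side is non-positive if $z'\ge z$. Otherwise $\mathcal B_{\psi_r}(z',z)\ge\psi_r''(z)(z-z')^2/2$, and we maximise the resulting quadratic.

We split the linear part of $f_t$ into three pieces, one for each part of $\Psi$, and apply (6) to each coordinate.

- The piece $\sum_iD_{ti}y_{ti}(x)$ has coefficient $D_{ti}$ on $p_{ib}$ for $b\le b_t$. Using $\psi_1$, it contributes at most $\frac{\eta_1}2\sum_iD_{ti}y_{ti}\le\frac{\eta_1}2V$.
- If $h_{ti}\ge1$, then $Z_{ti}Q_{ti}(x)$ has coefficient $Z_{ti}$ on $x_{ijb}$ for $j>h_{ti}$ and $b\le b_t$. Using $\psi_2$ and (3), it contributes at most $\frac{\eta_2}2Z_{ti}^2Q_{ti}\le\frac{\eta_2}2Z_{ti}$.
- If $h_{ti}=0$, then $Q_{ti}(x)=y_{ti}(x)=\sum_{b\le b_t}p_{ib}(x)$. Using $\psi_3$ and (3), the contribution is at most
$$\frac{\eta_3}2Z_{ti}^2\Big(\frac KV\Big)^\rho\sum_{b\le b_t}p_{ib}(x_t)^{1+\rho}\le\frac{\eta_3}2Z_{ti}^2\,y_{ti}\,c^{(3)}_{ti}\le\frac{\eta_3}2c^{(3)}_{ti}Z_{ti}.$$

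No coordinate of any part of $\Psi$ is used twice. Substituting these bounds in (5) proves the lemma. ∎

We now combine the lemmas. For part (a), take expectations in (4). The second sum has non-positive mean by Lemma 1, the third vanishes, and the fourth has mean zero. Lemma 1 also gives $\mathbb E\sum_{t,i}c^{(r)}_{ti}Z_{ti}\le S_rT$ for $r=2,3$. By Lemma 3 and the choice of learning rates,
$$\mathbb ER_T(\pi)\le\sum_{r=1}^3\sqrt{2\Delta_rS_rT}.$$
Since $\Delta_2S_2\le V^2\log K+KV\log M$, this is at most
$$2\sqrt2\,V\sqrt{T\log K}+(\sqrt2+2\sqrt e)\sqrt{KVT(2+\log M)}\le G.$$

For part (b), we may assume $KL\le VT$, since otherwise $R_T(\pi)\le VT\le\sqrt{KVTL}$. Then $L/\beta\le T$. By Lemma 1, each of the following $KVM+3$ inequalities fails with probability at most $e^{-L}$:
$$\sum_{t,i}c^{(r)}_{ti}Z_{ti}\le2S_rT\quad(r=2,3),\qquad\sum_{t,i}Z_{ti}\le2KT,$$
$$\sum_t(Z_{ti}-I_{ti})\,\mathbb 1(j>h_{ti},\,b\le b_t)\le L/\beta\quad\text{for each }(i,j,b).\tag{7}$$
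The last sum in (4) is a martingale with increments bounded by $\min\{K,V\}$, because $D_{ti}=1$ requires $h_{ti}\ge1$. By the Azuma–Hoeffding inequality it exceeds $\sqrt{2KVTL}$ with probability at most $e^{-L}$.

As $KVM+4\le3KVM$, all these bounds hold together with probability at least $1-\delta$. On that event the first sum in (4) is at most $\frac32G$ for every $\pi$. The second is the total of $V$ of the sums in (7), one for each non-zero entry of $x^\pi$. Therefore
$$\max_\pi R_T(\pi)\le\tfrac32G+\frac{VL}\beta+2\beta KT+\sqrt{2KVTL}\le\tfrac32G+5\sqrt{KVTL}.\qquad∎$$

**Computation.** The Planning Rule minimises a strongly convex function of $KVM$ variables over a transportation polytope. An approximate solution suffices, as follows.

Let $\xi=(KVT)^{-2}$. Standard convex optimisation finds, in time polynomial in $K$, $V$ and $T$, a plan $x'$ within $\xi/(KV)$ of $x_t$ in each coordinate. Use $\tilde x_t=(1-\xi)x'+\xi\bar x$ in place of $x_t$ when forming $y_{ti}$ and $Z_{ti}$.

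The vector $\tilde x_t-(1-\xi)x_t$ is non-negative and has total mass $\xi V$. Hence the three contributions in the proof of Lemma 3 grow by a factor of at most $(1-\xi)^{-3/2}$. Also, $f_t(\tilde x_t)-f_t(x_t)$ is at most $\xi V$ in expectation, and at most $\xi V\max\{1,1/\beta\}$ surely when $\beta>0$. Both guarantees therefore change by $O(1)$.

The result extends beyond unit rewards.

**Corollary 1.** *Suppose the $j$th unit sent to venue $i$ in round $t$ earns $g_{ti}(j)\in[0,1]$, where $g_{ti}$ is non-increasing and chosen by the adversary. If the earnings of the units sent are observed, then regret at most $G$ is attainable.*

*Proof.* Draw $\omega_t$ uniformly from $[0,1)$ and run PE-FTRL with $s_{ti}=|\{j\le V:g_{ti}(j)>\omega_t\}|$. For every $a\le V$,
$$\min\{a,s_{ti}\}=|\{j\le a:g_{ti}(j)>\omega_t\}|.$$
This is observable at $a=a_{ti}$, and its mean is $\sum_{j\le a}g_{ti}(j)$. Theorem 1(a) now applies. ∎

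The corollary covers fractional liquidities and venue-dependent prices.

## 5 Lower Bound on Regret

We now show that Theorem 1(a) is optimal up to a constant, including both of its logarithmic factors.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $K\ge2$, $1\le M\le V$ and $T\ge4KV$, there is a set $\mathcal W\subseteq[V]$ of at most $M$ volumes for which every algorithm suffers, against some adversary,*
$$Reg(T)\ge c\Big(V\sqrt{T\log K}+\sqrt{KVT(2+\log M)}\Big).$$

The first term appears in Agarwal et al. (2010), and we include a short proof for completeness. For the second, we embed many copies of a simpler problem, which we call the *probing game*.

The game has an even number $N$ of candidates, an integer $1\le n\le N/2$, and $d$ rounds, where $nd\ge N$. Put
$$\kappa=\lceil nd/N\rceil,\qquad\epsilon=\frac1{60\sqrt\kappa}.$$
The candidates are placed in a uniformly random hidden order. The first $N/2$ are *good*, the rest are *bad*, and the first $n$ are *marked*.

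In each round the player probes any set of candidates. A candidate is *live* if it has been probed in fewer than $\kappa$ earlier rounds. A probe of $i$ in round $t$ returns a fresh Bernoulli variable with mean $\frac12+\mu_{ti}$, where
$$\mu_{ti}=\begin{cases}\epsilon&\text{if $i$ is live and good,}\\-3\epsilon&\text{if $i$ is live and bad,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.** *For every randomised player of the probing game,*
$$\mathbb E\sum_{t=1}^d\Big[\sum_{i\text{ marked}}\mu_{ti}-\sum_{i\text{ probed in round }t}\mu_{ti}\Big]\ge\frac{\sqrt{Nnd}}{170}.$$

The game reveals nothing about which of the good candidates are marked. It can therefore be played again on the good half, while the bad half is reused for other units. This reuse produces the logarithm. We prove the theorem first and the lemma afterwards.

### 5.1 Proof of Theorem 2

*The first term.* Let $V_t=V$, draw $i^*$ uniformly from $[K]$, and put $\epsilon_0=\frac16\sqrt{(\log K)/T}$. Given $i^*$, the liquidities are independent and take values in $\{0,V\}$. They equal $V$ with probability $\frac12+\epsilon_0$ at venue $i^*$, and with probability $\frac12$ elsewhere.

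Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. The mutual information between $i^*$ and all the liquidities is at most
$$T\,\mathrm{kl}(\tfrac12+\epsilon_0,\tfrac12)\le4\epsilon_0^2T=\tfrac19\log K.$$
Guessing venue $i$ with probability $a_{ti}/V$ identifies $i^*$ with probability $q_t=\mathbb E\,a_{ti^*}/V$. By data processing, $\mathrm{kl}(q_t,1/K)\le\frac19\log K$.

On the other hand, $\mathrm{kl}(3/4,1/K)\ge\frac16\log K$. This can be checked directly for $K=2$, and for $K\ge3$ it follows from $\mathrm{kl}(3/4,1/K)\ge\frac34\log K-0.57$. Hence $q_t\le3/4$. Comparing with the list that sends every unit to $i^*$, some value of $i^*$ gives
$$Reg(T)\ge\frac{\epsilon_0VT}4=\frac{V\sqrt{T\log K}}{24}.\tag{8}$$

If $K\le V$, then $K(2+\log V)\le V(2+\log K)\le4V\log K$, because $(2+\log z)/z$ decreases for $z\ge1$. If $V<K<8V$, then $K(2+\log V)\le32V\log K$. In both cases (8) proves the theorem, so from now on we assume $K\ge8V$.

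*The construction.* Define
$$H=1+\lfloor\log_4M\rfloor,\quad m=4^{H-1},\quad n=\Big\lfloor\frac Vm\Big\rfloor,\quad\tau=\Big\lfloor\frac T{2m}\Big\rfloor,\quad k=2^H\Big\lfloor\frac K{2H2^H}\Big\rfloor.$$
We have $m\le M\le V$ and $H2^H\le2m$, so the quantities rounded down in $n$, $\tau$ and $k$ are all at least one. It follows that
$$n\ge\frac V{2m},\qquad\tau\ge\frac T{4m},\qquad\frac K{4H}\le k\le\frac K{2H}.\tag{9}$$
In particular,
$$k2^{-H}\ge\frac K{8m}\ge n,\qquad n\tau\ge\frac{VT}{8m^2}\ge\frac K2\ge k.\tag{10}$$

Divide time into epochs of $\tau$ rounds, and let the volume in epoch $e$ be $n\min\{e,m\}$. This uses $m\le M$ volumes. The $b$th block of $n$ units first appears in epoch $b$.

On its arrival, block $b\in[m]$ takes the $k$ lowest-numbered venues not held by another block. It orders them by an independent uniform permutation. It then passes through stages $l=0,\dots,H-1$, where stage $l$ lasts $2^l$ epochs.

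During stage $l$ the block holds the first $k2^{-l}$ venues in its order, having released the others. After its last stage it holds the first $n$ permanently. Every stage ends by epoch $m+2^H-2\le2m$, and so within the horizon.

In any epoch at most $2^l$ blocks are in stage $l$. The number of venues required is therefore at most
$$\sum_{l=0}^{H-1}2^l\cdot k2^{-l}+mn\le\frac K2+V\le K,$$
and the construction is well defined.

All liquidities are Bernoulli, and conditionally independent given their means $\frac12+\mu_{ti}$. A venue is *probed* when it receives at least one unit. For the venues held by a block in stage $l$, we define $\mu_{ti}$ by a fresh probing game with $N=k2^{-l}$, $d=2^l\tau$, and the hidden order of that block. These parameters are valid by (10). Every other venue has $\mu_{ti}=0$.

*The regret.* Let $\pi$ send the units of block $b$ to the first $n$ venues in its order, one unit to each. This list depends only on the permutations. Its venues are distinct across blocks, since they are never released.

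Given the means, the expected reward of $\pi$ in round $t$ is $V_t/2$ plus the sum of $\mu_{ti}$ over the marked venues of the games in progress. The expected reward of the algorithm is at most $V_t/2$ plus the sum of $\mu_{ti}$ over probed venues. Thus $\mathbb ER_T(\pi)$ is at least the sum, over all $mH$ games, of the quantity in Lemma 4.

Fix one game, belonging to block $b$ and having $N$ candidates. Condition on the permutations of the other blocks, and on the entries of block $b$'s permutation after the first $N$. The order of the first $N$ entries is still uniform.

Until this game ends, that order affects neither the sets of venues held nor the classification into good and bad in any other game. The algorithm, together with the rest of the market, is therefore a randomised player of this game, and Lemma 4 applies.

Every game has $Nnd=kn\tau$. By (9),
$$\mathbb ER_T(\pi)\ge\frac{mH\sqrt{kn\tau}}{170}\ge\frac{mH}{170}\sqrt{\frac{KVT}{32Hm^2}}\ge\frac{\sqrt{KVTH}}{1000}.$$
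Some fixed choice of the permutations, and hence a fixed list $\pi$, attains at least this average. Since $2+\log M\le4H$, the larger of this bound and (8) proves the theorem. ∎

### 5.2 Proof of Lemma 4

Let $P_i\le\kappa$ be the number of probes of candidate $i$ made while it is live. Let $p^+$ and $p^-$ be the expected averages of $P_i$ over the good and the bad candidates respectively.

We first compare $p^+$ with $p^-$. Fix a good set $A$, a candidate $i\in A$ and a candidate $j\notin A$. Let $A'$ be obtained from $A$ by exchanging $i$ and $j$.

The observations under $A$ and $A'$ differ in distribution only at live probes of $i$ and $j$, of which there are at most $2\kappa$. At each of these the two means lie in $[\frac14,\frac34]$ and differ by $4\epsilon$. Their divergence is therefore at most $\frac{16}3(4\epsilon)^2$.

By the chain rule and Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{256\kappa\epsilon^2/3}\le1/6$. Thus $\mathbb E_AP_i\le\mathbb E_{A'}P_i+\kappa/6$. Averaging uniformly over $(A,i,j)$ gives
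$$p^+\le p^-+\kappa/6.$$
The expected sum of $\mu_{ti}$ over all probes is consequently
$$\frac{N\epsilon}2(p^+-3p^-)\le-N\epsilon p^++\frac{N\epsilon\kappa}4.\tag{11}$$

Given the good set and the transcript, the marked set is a uniformly random subset of $n$ good candidates. A good candidate always has $\mu_{ti}\ge0$, and if $P_i<\kappa$ it has $\mu_{ti}=\epsilon$ in every round. Since $\mathbb 1(P_i<\kappa)\ge1-P_i/\kappa$, the expected sum over marked candidates is at least
$$nd\epsilon\,(1-p^+/\kappa).\tag{12}$$

We subtract (11) from (12) and use $nd\le N\kappa\le2nd$. The quantity in the lemma is at least
$$nd\epsilon-\frac{N\kappa\epsilon}4+\epsilon p^+\Big(N-\frac{nd}\kappa\Big)\ge\frac{nd\epsilon}2=\frac{nd}{120\sqrt\kappa}\ge\frac{\sqrt{Nnd}}{170}.\qquad∎$$

## 6 Discussion

We have determined the minimax regret of the adversarial dark pool problem with indivisible units, and shown that it is attainable in polynomial time. Compared with divisible stock, the additional regret is of order $\sqrt{KVT\log(2M)}$. No exploration is needed beyond random rounding, provided that a returned unit is spread over the total exposure of the cells it shows to be empty.

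Our proof that the factor $\log(2M)$ is necessary uses liquidity which reacts to being probed. For an adversary who fixes all liquidities in advance, Theorem 1 matches the lower bound of Agarwal et al. (2010) when $M$ is bounded or $K=O(V)$. Otherwise it is within a factor $O(\sqrt{\log 2M})$ of that bound. We do not know whether this factor can be removed against the weaker adversary.
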